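\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\sg}{\bm{\sigma}}
\newcommand{\dl}{\bm{\delta}}
\newcommand{\Pm}{\mathcal{P}_\mu}

\begin{document}

\title{Exponential Lower Bounds for $l_0$ Sparse Linear Regression with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Momentum is widely used to speed up hard thresholding for the $l_0$ penalized least squares criterion. The MIST algorithm chooses its momentum so that the criterion decreases, and one may hope that a better choice would give a polynomial iteration bound. We show that it cannot. We construct problems with $m$ variables and a nearly orthogonal regression matrix on which every descent rule of this kind, including exact line search, passes through the same $2^{\Omega(m)}$ supports, one per iteration. Rules that combine the last $q$ steps need $2^{\Omega(m/q)}$ iterations, whereas $m+1$ iterations suffice when $q=m$. The examples also show that the known iteration bound for plain hard thresholding has the optimal exponent in the step size margin, with or without such momentum.
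\end{abstract}

\section{Introduction}

A standard way to explain data $\y$ by a few columns of a regression matrix $\A$ is to charge a fixed price $\lambda>0$ for each column used. This gives the $l_0$ penalized least squares criterion:
\begin{align}
F(\x)=f(\x)+\lambda\|\x\|_0,\qquad f(\x)=\tfrac12\|\y-\A\x\|_2^2,\qquad \x\in\mathbb{R}^m. \label{crit}
\end{align}
Iterative Hard Thresholding (IHT) \cite{BD08} decreases (\ref{crit}) by thresholding a gradient step of length $1/\mu$, where $\mu\geq\|\A\|^2$. To make the step long, the margin
\[
\rho=\mu-\|\A\|^2
\]
is usually taken to be zero or tiny.

Marjanovic, Ulfarsson and Hero \cite{MUH14} introduced Momentumized Iterative Shrinkage Thresholding (MIST), which first extrapolates along the previous step by an amount that preserves the descent guarantee of IHT. They give a convergence theorem without a rate, and report clear gains in experiments with $\rho=10^{-15}$. Their formula is one of many ways to preserve that guarantee. We ask how much the best possible way could gain in the worst case.

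\subsection{Previous Work}

Lu \cite[Theorem 3.4]{Lu14} bounded the number of support changes of IHT by $\mu F(\x_0)/(\lambda\rho)$. Several extrapolated methods for $l_0$ penalized problems are also known to converge \cite{ZZ17,WBX21,WWB25}. For the cardinality constrained problem, momentum has been analysed under restricted isometry or similar conditions \cite{KK17,MM26}, and there are examples in which IHT stops at a poor fixed point \cite{AS22}. We know of no superpolynomial lower bound on the time that momentum methods for (\ref{crit}) take to settle on a support.

The closest earlier lower bounds concern symmetric threshold networks. Haken and Luby \cite{HL88} obtained exponentially long runs for steepest descent updates, and Goles and Mart\'inez \cite{GM89} for synchronous and sequential updates. We borrow from this literature the idea of levels with geometrically growing weights, each of which makes the level below run several times. Other exponential examples are known for $k$-means \cite{Vattani11}, for the Lasso path \cite{MY12}, and for descent methods on Nesterov's smooth Chebyshev--Rosenbrock function \cite{Jarre13}. Our setting adds two difficulties. Majorization forces the interaction matrix to be positive semidefinite. Also, a single example has to withstand momentum coefficients that are unbounded and are chosen with full knowledge of the problem.

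\subsection{Paper Contribution}

We construct problems on which IHT, MIST, the hard thresholding versions of FISTA \cite{BT09a} and M-FISTA \cite{BT09b}, and every other rule in the class of Section \ref{prelim} produce exactly the same exponentially long sequence of supports. The columns of $\A$ have equal norms, and its condition number is as close to one as desired. Until the end of the sequence, $F$ stays above its value there by a constant that does not depend on $m$.

The lower bound is nearly tight in two respects. It grows like $\rho^{-1+\theta}$ for any $\theta>0$, which matches the exponent in Lu's bound and excludes a square root speed-up. It also remains superpolynomial for rules that remember $q=o(m/\log m)$ steps, and it fails for $q=m$.

Section \ref{prelim} defines the algorithms, Section \ref{constr} gives the construction, and Section \ref{analysis} states the lower bound. Section \ref{tight} gives the upper bounds and Section \ref{concl} concludes. Proofs are collected in the Appendix.

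\subsection{Notation}

Components of a vector $\z$ are written $\z[\nu]$ or $z_\nu$, and $\partial_\nu$ is the corresponding partial derivative. The positive part $(\cdot)_+$ acts componentwise. The all-ones vector is $\one$, $\|\A\|$ is the spectral norm, and $\|\x\|_{\B}^2=\x^T\B\x$. Constants hidden in $\lesssim$, $\asymp$ and, in the lemmas and their proofs, $O(\cdot)$ depend only on the parameters $b$ and $q$ of Section \ref{constr}.

\section{Preliminaries} \label{prelim}

Let $\B=\mu\Id-\A^T\A\succeq\rho\Id$ and $g(\x)=\x-\nabla f(\x)/\mu$. The majorizer used by IHT and MIST is:
\begin{align}
Q_\mu(\x',\x)=F(\x')+\tfrac12\|\x'-\x\|_{\B}^2=\tfrac{\mu}{2}\|\x'-g(\x)\|_2^2+\lambda\|\x'\|_0+(\text{a function of }\x). \label{Q}
\end{align}
A minimizer $\Pm(\x)$ of $Q_\mu(\cdot,\x)$ is obtained by zeroing the entries of $g(\x)$ whose magnitude is below $\sqrt{2\lambda/\mu}$. As in \cite{MUH14}, an entry exactly at the threshold is kept if and only if the same entry of $\x$ is non-zero.

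A \emph{momentum sequence with memory $q$} has $\x_k=\zero$ for $k\leq0$ and:
\begin{align}
\x_{k+1}=\Pm(\w_k),\qquad \w_k=\x_k+\sum_{l=0}^{q-1}\alpha_{k,l}\dl_{k-l},\qquad \dl_k=\x_k-\x_{k-1}. \label{iter}
\end{align}
The $\alpha_{k,l}$ are real numbers. We set $\alpha_{k,l}=0$ for $l\geq k$, since then $\dl_{k-l}=\zero$. The sequence is \emph{admissible} if each step satisfies at least one of the following conditions, not necessarily the same one at every step:
\begin{itemize}
\item[(A$_1$)] $F(\x_{k+1})\leq Q_\mu(\Pm(\x_k),\x_k)$.
\item[(A$_2$)] $F(\x_{k+1})\leq F(\x_k)$, and $\alpha_{k,l}\geq0$ for all $l$.
\item[(A$_3$)] $0\leq\alpha_{k,l}\leq1$ for all $l$.
\end{itemize}
Condition (A$_1$) is the descent guarantee of IHT, and it implies $F(\x_{k+1})\leq F(\x_k)$. Nothing is assumed about how the coefficients are computed.

\begin{remark}\upshape
MIST has $q=1$, $\rho>0$ and $\alpha_{k,0}=2\eta_k\dl_k^T\B\mathbf{p}_k/\|\dl_k\|_{\B}^2$, where $\mathbf{p}_k=\Pm(\x_k)-\x_k$. For $\eta_k\in[0,1]$ this gives $\|\mathbf{p}_k-\alpha_{k,0}\dl_k\|_{\B}\leq\|\mathbf{p}_k\|_{\B}$, and so:
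\[
F(\x_{k+1})\leq Q_\mu(\x_{k+1},\w_k)\leq Q_\mu(\Pm(\x_k),\w_k)\leq Q_\mu(\Pm(\x_k),\x_k).
\]
This is the argument of \cite[Theorem 1]{MUH14}, and it shows that MIST satisfies (A$_1$). So does any line or subspace search for $F(\Pm(\w_k))$ that does no worse than $\w_k=\x_k$. Anderson extrapolation of the points $g(\x_k)$ \cite{MJ20} has the form (\ref{iter}) because $g$ is affine, and is covered when safeguarded by (A$_1$). IHT and FISTA, with or without restarts, satisfy (A$_3$). M-FISTA agrees with FISTA while the latter decreases $F$, as it will in our examples.
\end{remark}

\section{The Construction} \label{constr}

We first describe a long path of sign vectors, then a convex quadratic $\Phi$ whose gradient signs follow the path, and finally a regression problem. Fix an odd integer $b\geq3$ and integers $q,n\geq1$, and let:
\[
R=10^5b,\qquad h=300b,\qquad L=t^3q,\qquad N=(3b+1)L.
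\]
The integer $t$ is sufficiently large in terms of $b$ alone.

\subsection{The Path}

There are $n$ \emph{levels}. Level $j$ has \emph{nodes} $(j,i)$, $1\leq i\leq N$, with variables $z_{j,i}$. Define:
\[
I_s=\{(3s-3)L+1,\dots,(3s-2)L\}\quad(1\leq s\leq b+1),\qquad p_s=(3s-1)L\quad(1\leq s\leq b).
\]
The nodes of a level with $i\in I_s$ form its $s$-th \emph{ramp}. For $j\geq2$, the nodes $(j,p_s)$ and $(j,p_s+1)$ are called \emph{ports}.

\medskip
\noindent\rule{\linewidth}{0.05cm}\\
\textbf{Sweep of Level $j$}\\[-2mm]
\rule{\linewidth}{0.02cm}\\
For $i=1,\dots,N$:
\begin{enumerate}
\item[(1)] Flip the sign of node $(j,i)$.
\item[(2)] If $j\geq2$ and $i\in\{p_1,\dots,p_b\}$, perform a sweep of level $j-1$.
\end{enumerate}
\vspace{-2mm}
\rule{\linewidth}{0.05cm}
\medskip

Start from $\sg_0=-\one$ and perform one sweep of level $n$. Let $\nu_1,\dots,\nu_T$ be the nodes flipped, in order, and let $\sg_k$ be the sign vector after $k$ flips. Give the nodes the weights:
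\[
\omega_{j,i}=R^{\,j-1+\min\{1,\ \min_s|i-p_s|/L\}}.
\]
The weight is $R^j$ on the ramps, which include both ends of the level, and it dips to $R^{j-1}$ at each $p_s$. Hence the weights of consecutively flipped nodes differ by a factor of at most $R^{1/L}$.

\subsection{The Function $\Phi$}

Let $r_{j,s}$ be the mean of $z_{j,i}$ over $i\in I_s$. For $j<n$ define a \emph{drive} and two \emph{boundary forms}:
\begin{align}
d_j=\sum_{s=1}^b(-1)^{s-1}r_{j+1,s},\qquad z_{j,0}=\sum_{s=1}^b(-1)^{s-1}z_{j+1,p_s},\qquad z_{j,N+1}=\sum_{s=1}^b(-1)^{s-1}z_{j+1,p_s+1}. \label{forms}
\end{align}
At the top level put $d_n=z_{n,0}=1$ and $z_{n,N+1}=-1$. The ports $\nu=(j,p_s)$ and $\nu=(j,p_s+1)$ have the \emph{gate} $\Gamma_\nu=3h(r_{j,s}+r_{j,s+1})$. For other nodes $\Gamma_\nu=0$. Let $\Phi_0=\Phi_1+\Phi_2$, where:
\begin{align}
\Phi_1&=\sum_{j=1}^n\Big[\frac{99}{2}\sum_{i=1}^N\omega_{j,i}z_{j,i}^2+{\sum_{i}}'\omega_{j,i}z_{j,i}z_{j,i+1}+\frac{R^j}{40}\big(z_{j,0}^2+z_{j,N+1}^2\big)\Big], \nonumber\\
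\Phi_2&=\sum_{\nu=(j,i)}\omega_\nu\Big[100\big(d_jz_\nu+d_j^2\big)+\Gamma_\nu z_\nu+\Gamma_\nu^2\Big]. \nonumber
\end{align}
The primed sum runs over $0\leq i\leq N$, with $\omega_{j,0}=R^j$, and omits $i=p_1,\dots,p_b$ when $j\geq2$.

Next, split each level into \emph{blocks} of $q$ consecutive nodes. For a set $P$ of nodes write $\omega(P)=\sum_{\nu\in P}\omega_\nu$ and $\langle\z\rangle_P=\sum_{\nu\in P}\omega_\nu z_\nu/\omega(P)$. Consider pairs $(P,\beta)$ of three types:
\[
\text{I: }(\text{a single node},\,h),\qquad \text{II: }(\text{a single node},\,t^2q),\qquad \text{III: }(\text{a block},\,t^2).
\]
For each pair and each sign $\pm$ we add a new coordinate $G$, called a \emph{guard}. It belongs to the level of $P$ and has weight $\omega_G=\omega(P)\beta/2$. With $\bar z_G=(1+z_G)/2$, set:
\begin{align}
\Phi=\Phi_0+\sum_G\omega(P)\,\beta\,\bar z_G\Big(\pm\langle\z\rangle_P-\beta+\frac{\beta}{2}\bar z_G\Big). \label{Phi}
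\end{align}
A guard is \emph{off} if $z_G=-1$ and \emph{on} if $z_G=1$. We extend each $\sg_k$ by setting all guards off. From now on $\nu$ ranges over nodes and guards, $j(\nu)$ is its level, and:
\[
\W=\nabla^2\Phi,\qquad \Psi_\nu=\partial_\nu\Phi/\omega_\nu .
\]
We call $\Psi_\nu$ the \emph{field} at $\nu$.

\begin{remark}\upshape
The products in $\Phi_1$ make each flip trigger the next. The large squares provide convexity but resist every flip, and the drive cancels that resistance in one direction. Drives and gates are averages over long ramps, so moderate momentum hardly moves them. Larger momentum switches on a guard, which costs more than the step can gain.
\end{remark}

\subsection{The Regression Problem}

Let $\tau=\gamma R^{-n}$, where $\gamma>0$ is sufficiently small in terms of $b$ and $q$. Define:
\begin{align}
\mu=1,\qquad\lambda=\tfrac12,\qquad\A=(\Id-2\tau\W)^{1/2},\qquad\y=\A^{-1}\big(\one+\tau\nabla\Phi(-\one)\big). \label{inst}
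\end{align}
Lemma \ref{structure} below gives $\tau\|\W\|\lesssim\gamma$, so $\A$ is well defined and invertible. Up to a constant, $f(\x)=\frac12\|\x-\one\|_2^2-\frac\tau2\Phi(2\x-\one)$. The threshold is $1$, and:
\begin{align}
g(\x)=\one+\tau\nabla\Phi(2\x-\one). \label{g}
\end{align}
For any $\x$, let $\sg(\x)$ equal $1$ on the support of $\x$ and $-1$ elsewhere. The \emph{remainder} $\e(\x)=2\x-\one-\sg(\x)$ vanishes off the support, and substitution gives:
\begin{align}
\widehat F(\x):=\frac{2}{\tau}F(\x)=\frac{\|\e(\x)\|_2^2}{4\tau}-\Phi\big(\sg(\x)+\e(\x)\big)+\text{const}. \label{Fhat}
\end{align}

\section{Lower Bound Analysis} \label{analysis}

Our main result is the following.

\begin{theorem}\label{main}\upshape
Let $\theta\in(0,1)$, $\varepsilon\in(0,\frac12)$ and $q\geq1$. There are constants $C=C(\theta)$ and $c=c(\theta,\varepsilon,q)>0$ with the following property. For every integer $K\geq2$ and every $\rho\in[0,cK^{-1-\theta}]$, there are a problem (\ref{crit}) with $m\leq Cq\log K$, $\mu=1$ and $\lambda=\frac12$, an integer $T\geq K$, and distinct sets $S_0,\dots,S_T$ such that:
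\begin{itemize}
\item[(a)] $\|\A\|^2=1-\rho$, $\A^T\A\succeq(1-\varepsilon)\Id$, the columns of $\A$ have equal norms, and $F(\zero)\leq2m$.
\item[(b)] In every admissible sequence with memory $q$, the support of $\x_k$ is $S_k$ for $0\leq k\leq T$.
\item[(c)] Every such sequence satisfies $F(\x_0)>F(\x_1)>\dots>F(\x_{T-1})\geq F(\x_T)+c$.
\end{itemize}
\end{theorem}

In particular $T\geq\exp(m/(Cq))$. A step without momentum is always admissible, so (b) also gives:
\begin{align}
\|\Pm(\x_k)-\x_k\|_2\geq\sqrt{2\lambda/\mu}\qquad\text{for all }k<T. \label{resid}
\end{align}
The case $\rho=0$ is the classical step length $1/\|\A\|^2$. Multiplying $\A,\y$ by a scalar and $\lambda,\mu$ by its square leaves the iterates unchanged. Hence the choice $\mu=\|\A\|^2+10^{-15}$ of \cite{MUH14} is covered for every $K$ as well.

The proof rests on six lemmas. The first three concern $\Phi$ alone.

\begin{lemma}\label{structure}\upshape
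$\W\succeq\Id$. Each level has at most $7N$ coordinates, and $\W[\nu,\nu']=0$ if $|j(\nu)-j(\nu')|>1$. Also, $\omega_\nu\asymp R^{j(\nu)}$ and $|\W[\nu,\nu']|+|\partial_\nu\Phi(\zero)|\lesssim\omega_\nu$.
\end{lemma}

\begin{lemma}\label{path}\upshape
The vectors $\sg_0,\dots,\sg_T$ are distinct, $T\geq b^n$, and $\sg_{k+1}[\nu]\,\Psi_\nu(\sg_k)\geq0.9$ for all $\nu$ and all $k<T$.
\end{lemma}

For a given $k<T$ write $\omega_*=\omega_{\nu_{k+1}}$. Given real coefficients $\alpha_l$, let:
\begin{align}
\uv=\sum_{0\leq l<\min\{q,k\}}\alpha_l(\sg_{k-l}-\sg_{k-l-1}). \label{u}
\end{align}
A sign vector $\sg'$ is a \emph{response} to $\uv$ if $\sg'[\nu]\,\Psi_\nu(\sg_k+\uv)\geq-0.1$ for every $\nu$. The next lemma is the central one. It says that a response cannot leave the path without lowering $\Phi$.

\begin{lemma}\label{response}\upshape
Let $\sg'$ be a response to (\ref{u}).
\begin{itemize}
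\item[(i)] Either $\Phi(\sg')\leq\Phi(\sg_k)-\omega_*$, or else $\sg'\in\{\sg_k,\sg_{k+1}\}$ and $|\alpha_l|\leq h$ for all $l$.
\item[(ii)] If all $\alpha_l\geq0$, then $\sg'\neq\sg_k$.
\item[(iii)] If all $\alpha_l\in[0,1]$, then $\sg'=\sg_{k+1}$.
\end{itemize}
\end{lemma}

The remaining lemmas transfer this to a sequence (\ref{iter}) for the problem (\ref{inst}). Write:
\[
\z_l=2\x_l-\one,\qquad\vv_l=2\w_l-\one,\qquad\e_l=\e(\x_l),\qquad\phi_l[\nu]=R^{-2|j(\nu)-j(\nu_l)|}.
\]
The sequence is \emph{regular up to $k$} if $\sg(\x_l)=\sg_l$ and $\max_i|\alpha_{l-1,i}|\leq h$ for $1\leq l\leq k$.

\begin{lemma}\label{remainder}\upshape
If the sequence is regular up to $k\leq T$, then for $1\leq l\leq k$ we have $\e_l=2\tau(\nabla\Phi(\vv_{l-1}))_+$ and:
\[
|\e_l[\nu]|\lesssim\tau\omega_\nu,\qquad|(\e_l-\e_{l-1})[\nu]|\lesssim\tau\omega_\nu\phi_l[\nu],\qquad|(\z_l-\z_{l-1})[\nu]|\leq3\phi_l[\nu].
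\]
\end{lemma}

\begin{lemma}\label{objective}\upshape
Let the sequence be regular up to $k<T$, let $\x'$ be arbitrary, and put $\sg'=\sg(\x')$. Let $\widehat\omega$ be the maximum of $\omega_*$ and the weights of the coordinates where $\sg'\neq\sg_k$. Then $|\Phi(\sg')-\Phi(\sg_k)|\lesssim\widehat\omega$, and for some $\kappa\in[\frac18,\frac38]$:
\[
\widehat F(\x')-\widehat F(\x_k)=\Phi(\sg_k)-\Phi(\sg')+\frac{\kappa}{\tau}\|\e(\x')-\e_k\|_2^2+O(\gamma\widehat\omega).
\]
\end{lemma}

\begin{lemma}\label{step}\upshape
If an admissible sequence is regular up to $k<T$, then it is regular up to $k+1$, and $\widehat F(\x_{k+1})\leq\widehat F(\x_k)-\omega_*$.
\end{lemma}

\section{Tightness} \label{tight}

Theorem \ref{main} needs a small margin and a limited memory. Both restrictions are necessary. Part (a) below is Lu's argument \cite{Lu14}, included for comparison.

\begin{theorem}\label{upper}\upshape
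Consider any problem (\ref{crit}) and any $\rho>0$.
\begin{itemize}
\item[(a)] IHT started at $\zero$ has $\|\Pm(\x_k)-\x_k\|_2<\sqrt{2\lambda/\mu}$ for some $k\leq\mu F(\zero)/(\lambda\rho)$.
\item[(b)] Some sequence with memory $m$ satisfies (A$_1$) and reaches a fixed point of $\Pm$ within $m+1$ steps.
\end{itemize}
\end{theorem}

Fix $q$, let $\rho$ be small, and take $K=\lfloor(c/\rho)^{1/(1+\theta)}\rfloor$ in Theorem \ref{main}. Then $m$ and $F(\zero)/\lambda$ are $O(\log(1/\rho))$, so IHT meets the test in (a) within $O(\rho^{-1}\log(1/\rho))$ steps. By (\ref{resid}), every admissible sequence needs $\Omega(\rho^{-1/(1+\theta)})$ steps. Thus no admissible rule with fixed memory meets this test within $(\mu/\rho)^{s}$ steps for an exponent $s<1$, even allowing a polynomial factor in $m$, $F(\zero)/\lambda$ and the condition number.

Part (b) is not an efficient algorithm, since its steps solve non-convex problems. It shows that the memory an unrestricted choice of coefficients needs to guarantee polynomially many steps lies between $\Omega(m/\log m)$ and $m$.

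\section{Conclusion} \label{concl}

In the worst case, no choice of momentum that keeps the descent guarantee behind MIST saves a single iteration during an exponentially long search for the support. This holds for nearly orthogonal regression matrices, and the search remains superpolynomial with almost linear memory. Our constants are large, and the result says nothing against the gains observed on random data. It does not cover methods that vary $\mu$, add momentum after the gradient step, or take steps satisfying none of (A$_1$)--(A$_3$).

\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{structure}:} A level has $N$ nodes and $4N+2N/q$ guards. Each term of $\Phi$ involves one level or two adjacent levels, and a term indexed by level $j$ has coefficients $O(R^j)$. This gives all claims but the first.

For the first, consider the homogeneous quadratic part of $\Phi$, in which the top level constants are replaced by zero. Apply $zz'\geq-\frac12(z^2+z'^2)$ to the products of two nodes in $\Phi_1$. Apply $z'z+z'^2/40\geq-10z^2$ when $z'$ is a boundary form, and $z'z+z'^2\geq-z^2/4$ when $z'$ is a drive or a gate. As $R^{1/L}\leq2$, the quadratic part of $\Phi_0$ is at least:
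\[
\big(49.5-1.5-10-25-0.25\big)\sum_{\text{nodes}}\omega_\nu z_\nu^2\geq12\sum_{\text{nodes}}\omega_\nu z_\nu^2.
\]
The quadratic part of a guard term is:
\[
\omega(P)\Big(\pm\frac{\beta z_G}{2}\langle\z\rangle_P+\frac{\beta^2z_G^2}{8}\Big)\geq\omega(P)\Big(\frac{\beta^2z_G^2}{16}-\langle\z\rangle_P^2\Big)\geq z_G^2-\sum_{\nu\in P}\omega_\nu z_\nu^2,
\]
because $\beta\geq4$ and all weights are at least $1$. Each node lies in the sets $P$ of six guards. Hence $\frac12\z^T\W\z\geq\|\z\|_2^2$. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{path}:} Clearly $T\geq Nb^{n-1}\geq b^n$. Two states of one sweep of level $j$ either differ on level $j$ or belong to the same sweep of level $j-1$. Distinctness follows by induction.

\emph{The fields.} Suppose that all guards are off. The field at a guard is then $\pm\langle\z\rangle_P-\beta$, which is at most $-3$ at $\sg_k$. The fields at nodes come from $\Phi_0$ alone. For $\nu=(j,i)$ put $z_\nu^-=z_{j,i-1}$ and $z_\nu^+=z_{j,i+1}$, with the following exceptions at ports:
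\[
z^+_{j,p_s}=(-1)^{s-1}z_{j-1,1},\qquad z^-_{j,p_s+1}=(-1)^{s-1}z_{j-1,N}.
\]
The derivative $\partial_\nu\Phi_2$ equals $\omega_\nu(100d_j+\Gamma_\nu)$ plus, when $j\geq2$ and $i\in I_s$, the terms:
\begin{align}
\frac{100(-1)^{s-1}}{L}\sum_{i'=1}^N\omega_{j-1,i'}(z_{j-1,i'}+2d_{j-1})+\frac{3h}{L}\sum_{\nu'}\omega_{\nu'}(z_{\nu'}+2\Gamma_{\nu'}). \label{back}
\end{align}
The first sum is absent for $s=b+1$, and the second runs over at most four ports of level $j$. When all node variables lie in $[-1,1]$, the two terms have magnitude at most $300(3b+1)R^{j-1}\leq0.01\omega_\nu$ and $12h(1+12h)\omega_\nu/L$. Differentiating $\Phi_1$ as well, we obtain on this cube:
\begin{align}
\Psi_\nu=99z_\nu+100d_j+z_\nu^-+z_\nu^++\Gamma_\nu+E_\nu. \label{field}
\end{align}
The error $E_\nu$ collects (\ref{back}), the weight ratios $R^{\pm1/L}$ and, at a port, at most $1/20$ times a boundary form. So for large $t$ we have $|E_\nu|\leq0.1$ whenever all boundary forms lie in $[-1,1]$. On the whole cube $|E_\nu|\leq b$, and therefore:
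\begin{align}
|\Psi_\nu|\leq200+2b+6h. \label{maxfield}
\end{align}

\emph{The states.} Since $b$ is odd, a sweep of level $j$ takes all nodes of levels $1,\dots,j$ from a common sign $-\pi$ to $\pi$. We call $\pi$ its direction. Its $s$-th subsweep has direction $(-1)^{s-1}\pi$. The alternating sum of $s$ entries $\pi$ followed by $b-s$ entries $-\pi$ is also $(-1)^{s-1}\pi$, for $0\leq s\leq b$.

Call level $j$ \emph{active} if $j=n$, or if a sweep of level $j+1$ has flipped some $(j+1,p_s)$ but not yet $(j+1,p_s+1)$. By (\ref{forms}) and the preceding paragraph:
\begin{itemize}
\item On an active level with direction $\pi$, we have $d_j=z_{j,0}=\pi$ and $z_{j,N+1}=-\pi$, and the sequence $z_{j,0},\dots,z_{j,N+1}$ changes sign once.
\item On any other level, $z_{j,0}=\dots=z_{j,N+1}$ and $|d_j|\leq1$.
\end{itemize}
In particular $|E_\nu|\leq0.1$ at $\sg_k$. It remains to check that the other terms of (\ref{field}) have a sum of sign $\sg_{k+1}[\nu]$ and magnitude at least $1$.

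Take an inactive level, by symmetry of sign $-1$. The sum is at most $-99+100-2=-1$ at a node that is not a port, and at most $3-6h$ at a port.

Now take an active level, by symmetry with $\pi=1$. At a node already flipped in this sweep, $\Gamma_\nu\geq0$ and the sum is at least $197$. At an unflipped node, $\Gamma_\nu\leq0$ and the sum is $1+z_\nu^-+z_\nu^++\Gamma_\nu$. If $\nu$ is a port of index $s$ and no node of the $s$-th ramp has been flipped, this is at most $3-6h$. In all other cases $z_\nu^+=-1$, and $z_\nu^-=1$ exactly when $\nu=\nu_{k+1}$. For ports this holds because the first $s-1$ subsweeps are complete, so $(-1)^{s-1}z_{j-1,i}=-1$ until the $s$-th subsweep flips $(j-1,i)$. Finally, $\Gamma_{\nu_{k+1}}=0$. Thus the sum is $1$ at $\nu_{k+1}$ and at most $-1$ at the other unflipped nodes. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{response}:} Let $\W_1,\W_2$ be the Hessians of $\Phi_1,\Phi_2$. Using only indices $l\geq1$, put:
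\[
V^\circ=\{\nu_l:k-q<l\leq k\},\qquad V=\{\nu_l:k-q\leq l\leq k+1\}.
\]
Since $(q+2)/L\leq3/t^3$, the description of the states above gives three facts.
\begin{itemize}
\item[(F$_1$)] The nodes listed in $V$ are distinct, lie in one level or two adjacent levels, and include at most one port. Their weights are within a factor $1.001$ of $\omega_*$. The vector $\uv$ is supported on $V^\circ$, with entries $\pm2\alpha_l$, and $V^\circ$ meets at most two blocks.
\item[(F$_2$)] Let $\nu=(j,i)\in V$ and $\pi=\sg_{k+1}[\nu]$. Ports are at distance at least $L$ from the ramps of their level, so $d_j$ and $\Gamma_\nu$ involve no node of $V$. They equal $\pi$ and $0$ at both $\sg_k$ and $\sg_{k+1}$. At $\sg_{k+1}$ we have $z_\nu^-=z_\nu^+=\pi$, except that $z_\nu^+=-\pi$ for $\nu=\nu_{k+1}$.
\item[(F$_3$)] The nodes outside $V$ that $\W_1$ couples to $V^\circ$ form a set $Z$ of at most $b$ ports. Indeed, such a coupling passes through a boundary form containing a port in $V$, and $Z$ consists of the other ports in that form. Each $\nu\in Z$ has $\omega_\nu\leq2\omega_*$ and $|(\W_1\uv)[\nu]|\leq2\|\uv\|_\infty\omega_\nu$. At $\sg_k$ both ramps in its gate have its own sign, so $\Gamma_\nu=6h\sg_k[\nu]$.
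\end{itemize}
We also record the effect of the guards. If a guard is off in $\sg'$, then $\pm\langle\uv\rangle_P\leq\beta+1.1\leq2\beta$. If it is on, then $P$ must meet $V^\circ$, and its term in $\Phi(\sg')$ is at most:
\begin{align}
\omega(P)\beta(1-\beta/2)\leq-\omega(P)\beta^2/4\leq-|P|\beta^2\omega_*/8. \label{penalty}
\end{align}

\emph{Step 1: guards of types II and III.} A node more than two levels away from $\nu_{k+1}$ has the same field at $\sg_k+\uv$ as at $\sg_k$, so it keeps its sign by Lemma \ref{path}. The other nodes have total weight at most $5NR^3\omega_*$. By (\ref{maxfield}):
\[
\Phi_0(\sg')-\Phi_0(\sg_k)\leq C_1t^3q\,\omega_*,
\]
where $C_1$ depends only on $b$. If a guard of type II or III is on, it contributes at most $-t^4q\,\omega_*/8$ by (\ref{penalty}). For large $t$ the first alternative of (i) then holds. In Steps 2--4 we assume that all these guards are off, so that:
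\begin{align}
\|\uv\|_\infty\leq2t^2q,\qquad|\langle\uv\rangle_P|\leq2t^2\ \text{ for every block }P. \label{moderate}
\end{align}

\emph{Step 2: drives and gates hardly move.} By the formula for $\partial_\nu\Phi_2$, including (\ref{back}), $(\W_2\uv)[\nu]/\omega_\nu$ is a linear combination of quantities of three kinds:
\[
\text{ramp means of }\uv,\qquad\frac{1}{LR^j}\sum_i\omega_{j,i}\uv[(j,i)],\qquad\frac{\uv[\nu']}{L}.
\]
The sum of the magnitudes of the coefficients is bounded in terms of $b$. Ramps are unions of blocks and carry constant weight, so by (F$_1$) and (\ref{moderate}) each quantity has magnitude at most $4t^2q/L=4/t$. For large $t$, therefore:
\begin{align}
|(\W_2\uv)[\nu]|\leq0.1\,\omega_\nu\quad\text{for every node }\nu. \label{slow}
\end{align}
By Lemma \ref{path} and (F$_3$), all nodes outside $V\cup Z$ keep their signs.

\emph{Step 3: changes inside $V$.} Let $U$ be the set of nodes of $V$ where $\sg'\neq\sg_{k+1}$, and let $\sg''$ be $\sg_{k+1}$ with the signs on $U$ reversed. Put $\bar\sg=(\sg_{k+1}+\sg'')/2$. As $\Phi_0$ is quadratic:
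\begin{align}
\Phi_0(\sg_{k+1})-\Phi_0(\sg'')=2\sum_{\nu\in U}\omega_\nu\,\sg_{k+1}[\nu]\,\Psi_\nu(\bar\sg). \label{mid}
\end{align}
The vector $\bar\sg$ vanishes on $U$. Its boundary forms lie in $[-1,1]$, because undoing the flip of the port in $V$, if there is one, restores the previous value of its form. By (\ref{field}) and (F$_2$), for $\nu\in U$ the number $\sg_{k+1}[\nu]\Psi_\nu(\bar\sg)$ is:
\begin{itemize}
\item at most $100.1$ if $U=\{\nu_{k+1}\}$, which is the case $\sg''=\sg_k$;
\item at least $101.9$ if $U$ is any other singleton;
\item at least $97.9$ in every case.
\end{itemize}
So (\ref{mid}) is at most $200.2\,\omega_*$ when $\sg''=\sg_k$, and at least $203\,\omega_*$ for every other non-empty $U$. Consequently $\Phi_0(\sg'')\leq\Phi_0(\sg_k)+201\omega_*$ always, and:
\begin{align}
\Phi_0(\sg'')\leq\Phi_0(\sg_k)-\omega_*\quad\text{unless }\sg''\in\{\sg_k,\sg_{k+1}\}. \label{inside}
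\end{align}

\emph{Step 4: guards of type I.} The node signs of $\sg'$ and $\sg''$ differ only on $Z$. If a guard of type I is on, then (\ref{maxfield}), (\ref{penalty}) and $h=300b$ give:
\[
\Phi(\sg')-\Phi(\sg_k)\leq\big[201+4b(200+2b+6h)-h^2/8\big]\omega_*\leq-\omega_*.
\]
Otherwise all guards are off and $\|\uv\|_\infty\leq2h$, that is, $|\alpha_l|\leq h$. For $\nu\in Z$, (\ref{field}), (F$_3$) and (\ref{slow}) now give $\sg_k[\nu]\Psi_\nu(\sg_k+\uv)\geq6h-4-4h>1$. Hence $\sg'=\sg''$, and (\ref{inside}) proves (i).

\emph{Step 5: non-negative coefficients.} If some guard is on, then $\sg'\neq\sg_k$. If none is, then (\ref{slow}) holds. The only node of $V^\circ$ that $\W_1$ couples to $\nu=\nu_{k+1}$ is $\nu_k$, and its flip moved $z_\nu^-$ towards $\sg_{k+1}[\nu]$. Since $\alpha_0\geq0$ (or $\uv=\zero$ when $k=0$), we get $\sg_{k+1}[\nu]\Psi_\nu(\sg_k+\uv)\geq0.8$. Thus $\nu_{k+1}$ is flipped in $\sg'$, which proves (ii).

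If all $\alpha_l\in[0,1]$, then $\|\sg_k+\uv\|_\infty\leq3$ and all guards are off. By Step 4 we have $\sg'=\sg''$, and we have just shown that $\nu_{k+1}\notin U$. At any other $\nu\in V$, (F$_2$) gives $\sg_k[\nu]\Psi_\nu(\sg_k)\geq196$. The entry $\uv[\nu]$ is zero or has the sign of $\sg_k[\nu]$, so the diagonal of $\W_1$ cannot reduce this quantity. The rest of $\W_1$ and $\W_2$ together change it by less than $5$. Hence $U$ is empty, which proves (iii). \qed

\medskip
In the next three proofs we use the following consequences of Lemma \ref{structure} and of $|j(\nu_{l+1})-j(\nu_l)|\leq1$:
\begin{align}
\tau\omega_\nu\lesssim\gamma,\qquad\phi_{l+1}[\nu]\asymp\phi_l[\nu],\qquad\sum_{\nu'}|\W[\nu,\nu']|\,\phi_l[\nu']\lesssim\omega_\nu\phi_l[\nu],\qquad\sum_\nu\omega_\nu\phi_l[\nu]\lesssim\omega_{\nu_l}. \label{tools}
\end{align}

\noindent\textbf{Proof of Lemma \ref{remainder}:} We use induction on $l$. For earlier indices we assume only the formula for the remainder, the bound $\|\e_i\|_\infty\leq1$ and the last inequality of the lemma, so the hidden constants do not grow with $l$.

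These assumptions give $\|\vv_{l-1}\|_\infty\leq2+3qh$, and hence $|\partial_\nu\Phi(\vv_{l-1})|\lesssim\omega_\nu$. By (\ref{g}), all entries of $g(\w_{l-1})$ are positive for small $\gamma$. Thresholding them at $1$ yields $\e_l=2\tau(\nabla\Phi(\vv_{l-1}))_+$, however ties are broken. The first inequality follows.

For $l=1$, the vector $\e_1-\e_0=\e_1$ is supported on $\nu_1$, so the second inequality follows from the first. For $l\geq2$, the vector $\vv_{l-1}-\vv_{l-2}$ is a combination of the last $q+1$ differences $\z_i-\z_{i-1}$, $i<l$, with coefficients of magnitude at most $2h+1$. Its entries are therefore $O(\phi_l[\nu])$. The positive part is $1$-Lipschitz, so (\ref{tools}) gives the second inequality.

For small $\gamma$ we conclude that $\|\e_l\|_\infty\leq1$ and $|(\e_l-\e_{l-1})[\nu]|\leq\phi_l[\nu]$. Since $|(\sg_l-\sg_{l-1})[\nu]|\leq2\phi_l[\nu]$, the induction is complete. \qed

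\medskip
\noindent\textbf{Proof of Lemma \ref{objective}:} Put $\Delta\sg=\sg'-\sg_k$ and $\Delta\e=\e(\x')-\e_k$, and let $\mathcal{D}$ be the support of $\Delta\sg$. Summing a geometric series over the levels gives $\sum_{\nu\in\mathcal{D}}\omega_\nu\lesssim\widehat\omega$. Hence $|\Phi(\sg')-\Phi(\sg_k)|\lesssim\widehat\omega$ and $\|\W\Delta\sg\|_1\lesssim\widehat\omega$. With $\bm\zeta=\e_k/(2\tau)-\nabla\Phi(\z_k)$, expanding (\ref{Fhat}) gives:
\[
\widehat F(\x')-\widehat F(\x_k)=\Phi(\sg_k)-\Phi(\sg')+\frac{\|\Delta\e\|_2^2}{4\tau}-\e_k^T\W\Delta\sg-\tfrac12\Delta\e^T\W\Delta\e+(\bm\zeta-\W\Delta\sg)^T\Delta\e.
\]
We bound the last three terms. By Lemma \ref{remainder}, $|\e_k^T\W\Delta\sg|\lesssim\gamma\widehat\omega$. Since $\tau\|\W\|\lesssim\gamma$, the next term has magnitude at most $\|\Delta\e\|_2^2/(16\tau)$.

For the last term, note that $\Delta\e$ vanishes outside the union of $\mathcal{D}$ and the support of $\x_k$. On $\mathcal{D}$ we have $|\bm\zeta[\nu]|\lesssim\omega_\nu$. On the support of $\x_k$, which is empty for $k=0$, Lemma \ref{remainder} and (\ref{tools}) give:
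\[
|\bm\zeta[\nu]|=|(\W(\vv_{k-1}-\z_k))[\nu]|\lesssim\omega_\nu\phi_{k+1}[\nu].
\]
These bounds sum to $O(\widehat\omega)$. So the last term is $O(\widehat\omega\|\Delta\e\|_2)$, and its magnitude is at most $\|\Delta\e\|_2^2/(16\tau)+O(\tau\widehat\omega^2)$. As $\tau\widehat\omega\lesssim\gamma$, the result follows. \qed

\medskip
\noindent\textbf{Proof of Lemma \ref{step}:} Let $a=\max_l|\alpha_{k,l}|$, $j_*=j(\nu_{k+1})$, $\chi=\tau\omega_*\lesssim\gamma$ and $\sg'=\sg(\x_{k+1})$. Define $\uv$ by (\ref{u}) with $\alpha_l=\alpha_{k,l}$. Then:
\[
\vv_k=\sg_k+\uv+\e_k+\sum_l\alpha_{k,l}(\e_{k-l}-\e_{k-l-1}).
\]
Since $\tau\omega_\nu\phi_{k+1}[\nu]\lesssim\chi R^{-|j(\nu)-j_*|}$, Lemmas \ref{structure} and \ref{remainder} give:
\begin{align}
|\Psi_\nu(\vv_k)-\Psi_\nu(\sg_k+\uv)|\lesssim\gamma+a\chi R^{-|j(\nu)-j_*|}. \label{err}
\end{align}
Suppose $j(\nu)>j_*+2$, so that $\Psi_\nu(\sg_k+\uv)=\Psi_\nu(\sg_k)$. If the left side of (\ref{err}) is below $\frac12$, then Lemma \ref{path} and (\ref{g}) give $\sg'[\nu]=\sg_k[\nu]$. Such a coordinate can therefore change only if $R^{j(\nu)-j_*}\lesssim a\chi$. Thus, in Lemma \ref{objective} with $\x'=\x_{k+1}$:
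\begin{align}
\widehat\omega\lesssim(1+a\chi)\,\omega_*. \label{hat}
\end{align}

\emph{Case $a>\chi^{-3/4}$.} Some node of $V^\circ$ has $|\uv[\nu]|=2a$. One of its type I guards $G$ has $\Psi_G(\sg_k+\uv)\geq2a-1-h$. For small $\gamma$, (\ref{err}) then gives $\Psi_G(\vv_k)\geq a$. Hence $\e_{k+1}[G]\geq2\tau\omega_Ga\geq a\chi$, while $\e_k[G]=0$. By Lemma \ref{objective} and (\ref{hat}):
\[
\widehat F(\x_{k+1})-\widehat F(\x_k)\geq\omega_*\big[a^2\chi/8-O(1+a\chi)\big].
\]
This is positive for small $\gamma$, because both $a$ and $a^2\chi>\chi^{-1/2}$ are then large. So (A$_1$) and (A$_2$) fail, and (A$_3$) fails because $a>1$. This case cannot occur.

\emph{Case $a\leq\chi^{-3/4}$.} Now $a\chi\leq\chi^{1/4}$. For small $\gamma$, the left side of (\ref{err}) is at most $0.1$ and $\widehat\omega\lesssim\omega_*$. Also $\tau\|\nabla\Phi(\vv_k)\|_\infty\lesssim\gamma+a\chi$, so $g(\w_k)$ has positive entries. It follows that $\sg'[\nu]\Psi_\nu(\vv_k)\geq0$ for all $\nu$, and so $\sg'$ is a response to $\uv$.

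Under (A$_3$), regularity up to $k+1$ follows from Lemma \ref{response}(iii). Under (A$_1$) or (A$_2$) the criterion does not increase, so Lemma \ref{objective} gives $\Phi(\sg')\geq\Phi(\sg_k)-O(\gamma\omega_*)$. By Lemma \ref{response}(i), $a\leq h$ and $\sg'\in\{\sg_k,\sg_{k+1}\}$. Under (A$_2$), Lemma \ref{response}(ii) excludes $\sg'=\sg_k$.

To exclude it under (A$_1$), let $\nu=\nu_{k+1}$. Lemmas \ref{path} and \ref{remainder} give $\sg_{k+1}[\nu]\Psi_\nu(\z_k)\geq0.8$. Thus $\Pm(\x_k)$ and $\x_k$ differ in whether $\nu$ is in the support. The second form in (\ref{Q}) is separable, and its $\nu$-th term alone shows that:
\[
F(\x_k)-Q_\mu(\Pm(\x_k),\x_k)\geq\tfrac12\big|g(\x_k)[\nu]^2-1\big|\geq\tfrac12\tau\omega_*.
\]
So (A$_1$) requires $\widehat F(\x_{k+1})\leq\widehat F(\x_k)-\omega_*$. If $\sg'=\sg_k$, Lemma \ref{objective} allows a decrease of only $O(\gamma\omega_*)$. Hence $\sg'=\sg_{k+1}$, and the sequence is regular up to $k+1$ in all cases.

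Finally, Lemma \ref{remainder} now applies with $l=k+1$, and with (\ref{tools}) it gives $\|\e_{k+1}-\e_k\|_2^2/\tau\lesssim\gamma\omega_*$. Convexity of $\Phi$ and Lemma \ref{path} give $\Phi(\sg_{k+1})-\Phi(\sg_k)\geq1.8\,\omega_*$. The stated decrease follows from Lemma \ref{objective}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{main}:} Choose an odd $b$ with $b^\theta\geq10^5$, so that $R\leq b^{1+\theta}$, and let $n=\lceil\log_bK\rceil$. Then $T\geq K$. Choose $\gamma$ small in terms of $b$, $q$ and $\varepsilon$, and put $c=\gamma/b^2$. Then:
\[
\tau=\gamma R^{-n}\geq\gamma(bK)^{-1-\theta}\geq cK^{-1-\theta}\geq\rho.
\]
By Lemma \ref{step} and induction, every admissible sequence for (\ref{inst}) is regular up to $T$. Its supports are therefore prescribed, and they are distinct by Lemma \ref{path}. Each of the $T$ steps decreases $F$. The last flips $(n,N)$, so it decreases $F$ by at least $\tau R^n/2=\gamma/2\geq c$. This proves (b) and (c) for (\ref{inst}).

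To obtain (a) as well, we duplicate the coordinates. Let $\D$ be the diagonal matrix with entries $\max_{\nu'}\W[\nu',\nu']-\W[\nu,\nu]+\rho/(2\tau)$, and set:
\[
\widetilde\W=\frac12\begin{pmatrix}\W+\D&\W-\D\\ \W-\D&\W+\D\end{pmatrix},\qquad\widetilde\A=(\Id-2\tau\widetilde\W)^{1/2},\qquad\widetilde\y=(\y,\y).
\]
The diagonal of $\widetilde\W$ is constant, so the columns of $\widetilde\A$ have equal norms. The eigenvalues of $\widetilde\W$ are those of $\W$ and $\D$. As $\W\succeq\Id$ and $\rho\leq\tau$, the smallest is $\rho/(2\tau)$, and so $\|\widetilde\A\|^2=1-\rho$. The largest is $O(R^n)$, so $\widetilde\A^T\widetilde\A\succeq(1-\varepsilon)\Id$ for small $\gamma$.

We have $\widetilde\A(\x,\x)=(\A\x,\A\x)$. Hence the new thresholding map sends $(\x,\x)$ to $(\Pm(\x),\Pm(\x))$, and on such vectors both $F$ and $Q_\mu$ are doubled. The admissible sequences of the new problem are thus exactly the duplicates of those of (\ref{inst}), and (b) and (c) persist. The entries of $\widetilde\A\widetilde\y$ are $1+O(\gamma)$, which gives $F(\zero)=\frac12\|\widetilde\y\|_2^2\leq2m$. Lastly:
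\[
m\leq14nN=14(3b+1)t^3qn\leq Cq\log K,
\]
where $C$ depends only on $b$, and hence only on $\theta$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{upper}:} (a) By (\ref{Q}), an IHT step decreases $F$ by at least $\frac\rho2\|\Pm(\x_k)-\x_k\|_2^2$. This is at least $\rho\lambda/\mu$ as long as the stated inequality fails, and $F\geq0$.

(b) Let $M(\w)=Q_\mu(\Pm(\w),\w)$, the forward-backward envelope of $F$ \cite{TSP18}. For $k\leq m$, the points $\w_k$ allowed by (\ref{iter}) with $q=m$ form the subspace $X_k$ spanned by $\x_0,\dots,\x_k$. Minimizing (\ref{Q}) separately over each coordinate subspace shows that $M$ is the minimum of finitely many non-negative convex quadratics. So $M$ has a minimizer on $X_k$, which we take as $\w_k$. Then $F(\x_{k+1})\leq M(\w_k)\leq M(\x_k)$, which is (A$_1$).

The dimension of $X_k$ can increase at most $m$ times, so $\x_{k+1}\in X_k$ for some $k\leq m$. For this $k$:
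\[
M(\w_k)\leq M(\x_{k+1})\leq F(\x_{k+1})=M(\w_k)-\tfrac12\|\x_{k+1}-\w_k\|_{\B}^2.
\]
Since $\B\succ0$, we get $\w_k=\x_{k+1}=\Pm(\w_k)$. \qed

\end{document}
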